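# Limits to the Improvement of Kernel Estimators in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

Kernel regression estimators with nonrandom bandwidths are considered, under summed squared error at the design points and with uncorrelated errors of equal variance. Zhao (1999) showed how to lower their variance without raising the squared bias for any regression function. This article studies the largest factor by which a dominating linear estimator can divide the variance. For the Nadaraya–Watson estimator, the supremum of this factor over all $n$-point designs on the line and all bounded, nonnegative, symmetric unimodal kernels has exact order $(\log n)^{1/2}$. The kernel and design that attain this order depend on $n$. When the bandwidth may vary with the point of estimation, the exact order is $\log n$, and the rectangular kernel attains it. For equally spaced designs and a fixed kernel of this type with compact support, the limiting gain in variance is at most 6.7%, and only the rectangular kernel reaches the maximum.

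KEY WORDS: Admissibility; Kernel estimators; Singular values; Variance reduction.

## 1. INTRODUCTION

Let $Y=(y_1,\ldots,y_n)'$ have mean $\theta$ and covariance $\sigma^2\mathbf I$. Only ratios of variances matter here, so take $\sigma^2=1$. A linear estimator $\mathbf MY$ has risk

$$R(\mathbf M,\theta)=E\|\mathbf MY-\theta\|^2=\operatorname{var}(\mathbf M)+\|(\mathbf I-\mathbf M)\theta\|^2,$$

where $\operatorname{var}(\mathbf M)=\operatorname{tr}(\mathbf M'\mathbf M)$. Cohen (1966) found that an asymmetric $\mathbf M$ is improved by

$$\mathbf G_1=\mathbf I-[(\mathbf I-\mathbf M)'(\mathbf I-\mathbf M)]^{1/2},\tag{1}$$

which has the same squared bias and a smaller variance. Replacing any negative eigenvalues by zero gives a further gain.

Zhao (1999) extended these constructions and applied them to kernel regression. For equally spaced designs she obtained limiting gains in variance of 6.7% with the rectangular kernel and .7% with the Epanechnikov kernel. Her larger figures, 58.6% and 29.2%, come from the bias at rapidly oscillating regression functions. All four figures are due to negative eigenvalues. She regarded a general numerical statement about the gain from asymmetry as out of reach, and studied that gain through examples.

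I give such a statement, for both sources of gain together. Define the *improvement factor*

$$\Gamma(\mathbf M)=\max\left\{\frac{\operatorname{var}(\mathbf M)}{\operatorname{var}(\mathbf G)}:\ R(\mathbf G,\theta)\le R(\mathbf M,\theta)\ \ \forall\,\theta\right\}.\tag{2}$$

For the estimators considered here, this is also the largest factor by which a dominating linear estimator can divide the risk at a constant regression function. The main result is that the supremum of $\Gamma$ over Nadaraya–Watson estimators with symmetric unimodal kernels, on $n$ points of the line, has exact order $(\log n)^{1/2}$. The gain can therefore tend to 100% if the kernel and design change with $n$, but a fraction $c(\log n)^{-1/2}$ of the variance always remains.

Among related work, Buja, Hastie, and Tibshirani (1989) discussed Cohen's theorem for smoothers. Cline (1988) characterized admissible kernels in density estimation, and Eldar (2006) constructed dominating linear estimators by convex programming. Other ways of symmetrizing a smoother were studied by Linton (2001), Milanfar (2013), and Chan, Zickler, and Lu (2017). Cheng, Peng, and Wu (2007) reduced the variance of the local linear estimator while preserving its leading asymptotic bias, a requirement different from domination. To my knowledge, none of this work determines how large (2) can be.

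Section 5 contains an explicit example with variable bandwidth in which 73.5% of the variance is removed at $n=50$. Section 2 evaluates (2) and shows that, over all estimators with nonnegative weights summing to 1, the largest factor obtainable from (1) alone is $(1+o(1))\log n$. Section 3 proves the main result and its counterpart for variable bandwidths. Section 4 shows that, for equally spaced designs, no other fixed unimodal kernel with compact support reaches Zhao's 6.7%.

## 2. THE LEAST VARIANCE OF A BETTER LINEAR ESTIMATOR

Throughout, $n\ge2$ and $L=\log n$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For a matrix, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. Also, $x_\pm=\max(\pm x,0)$.

Let $s_1,\ldots,s_n$ be the singular values of $\mathbf I-\mathbf M$, and put

$$V=\operatorname{var}(\mathbf M),\qquad v=\sum_k(1-s_k)_+^2,$$

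$$\mathbf T=\mathbf M+\mathbf M'-\mathbf M\mathbf M'=\mathbf I-(\mathbf I-\mathbf M)(\mathbf I-\mathbf M)'.$$

Note that $\operatorname{var}(\mathbf G_1)=\sum(1-s_k)^2$. Part (a) of the following elementary lemma says that Zhao's variance-reducing procedure (her option A) attains (2).

**Lemma 1.**

(a) The least variance of a matrix $\mathbf G$ allowed in (2) is $v$. Hence $\Gamma(\mathbf M)=V/v$ when $v>0$.

(b) If $\mathbf X$ is positive semidefinite, then $\operatorname{tr}(\mathbf T\mathbf X)\le2v^{1/2}\|\mathbf X\|$.

(c) If $f_1,f_2,\ldots$ are unit vectors and no index lies in more than $q$ of their supports, then $\sum_k(f_k'\mathbf Tf_k)_+^2\le4qv$.

(d) Replacing $\mathbf M$ by $\mathbf M^\circ$ changes each of $v^{1/2}$ and $\operatorname{var}(\mathbf G_1)^{1/2}$ by at most $\|\mathbf M-\mathbf M^\circ\|$.

*Proof.* Scaling $\theta$ to infinity shows that an allowed $\mathbf G$ satisfies $\|(\mathbf I-\mathbf G)\theta\|\le\|(\mathbf I-\mathbf M)\theta\|$ for all $\theta$. At the $k$th right singular vector of $\mathbf I-\mathbf M$ this gives $\|\mathbf G\theta\|\ge(1-s_k)_+$. Thus $\|\mathbf G\|^2\ge v$, and in particular $V\ge v$. The positive part of $\mathbf G_1$ has variance $v$ and no more squared bias than $\mathbf M$. This proves (a).

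The eigenvalues of $\mathbf T$ are $1-s_k^2$, so its positive part satisfies $\|\mathbf T_+\|^2\le4v$. This gives (b). It also gives (c), because $(f'\mathbf Tf)_+\le\|\mathbf T_+f\|$ and $\|\sum f_kf_k'\|_{\rm op}\le q$.

Part (d) follows from the inequality of Mirsky (1960) for ordered singular values, $\sum_k[s_k(\mathbf A)-s_k(\mathbf B)]^2\le\|\mathbf A-\mathbf B\|^2$. ∎

Call $\mathbf M$ an *averaging matrix* if its entries are nonnegative and its rows sum to 1. Then $\mathbf I-\mathbf M$ is singular, so

$$1\le v\le V\le n.\tag{3}$$

**Theorem 1.** As $n\to\infty$, the supremum of $\operatorname{var}(\mathbf M)/\operatorname{var}(\mathbf G_1)$ over all $n\times n$ averaging matrices is $(1+o(1))\log n$.

*Proof.*

1. Let $z=1-1/L$, and let $\sigma_k$ be the singular values of $\mathbf I-z\mathbf M$. Every power $\mathbf M^k$ is an averaging matrix and has norm at most $n^{1/2}$. The Neumann series therefore gives $\sigma_k\ge\sigma_0=1/(Ln^{1/2})$. Moreover,

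$$-\sum_k\log\sigma_k=\sum_{k\ge1}\frac{z^k}{k}\operatorname{tr}\mathbf M^k\ge z\operatorname{tr}\mathbf M,\qquad \sum_k(\sigma_k^2-1)=z^2V-2z\operatorname{tr}\mathbf M.$$

Hence $z^2V\le\sum\psi(\sigma_k)$, where $\psi(s)=s^2-1-2\log s$. The ratio

$$\frac{\psi(s)}{(1-s)^2}=1+2\int_0^1\frac{1-u}{(1-u+us)^2}\,du$$

decreases in $s$ and equals $(1+o(1))L$ at $\sigma_0$. Mirsky's inequality now yields

$$zV^{1/2}\le(1+o(1))L^{1/2}\big(\|\mathbf G_1\|+V^{1/2}/L\big),$$

which gives the upper bound.

2. For $1\le m\le n$, write $\bar\imath=\max(i,m)$ and take the running mean

$$M_{ij}=1/\bar\imath\quad(j\le\bar\imath),\qquad M_{ij}=0\quad(j>\bar\imath).\tag{4}$$

The first $m$ rows of $\mathbf I-\mathbf M$ form the centering projection on $m$ coordinates. Each later row $i$ is orthogonal to all earlier rows and has squared length $1-1/i$. The singular values are thus $0$, then $1$ with multiplicity $m-1$, and $(1-1/i)^{1/2}$ for $i>m$. It follows that

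$$v=\operatorname{var}(\mathbf G_1)\le1+1/m,\qquad V\ge\log(n/m).\tag{5}$$

Take $m=\lceil L\rceil$. ∎

*Remark 1.* The orthogonality in step 2 is that of the classical Helmert contrasts. Brown, Halmos, and Shields (1965) used it in their study of the Cesàro operator.

## 3. ARBITRARY DESIGNS IN NONPARAMETRIC REGRESSION

Now let $\theta_i$ be the value of an unrestricted regression function at $x_i$, where $x_1\le\cdots\le x_n$ are fixed real numbers. A *unimodal kernel* is an even, nonnegative function $K$ that is nonincreasing on $[0,\infty)$ and has $0<K(0)<\infty$. For $h>0$, the Nadaraya–Watson matrix is

$$M_{ij}=\frac{K_{ij}}{d_i},\qquad K_{ij}=\frac{K((x_i-x_j)/h)}{K(0)},\qquad d_i=\sum_jK_{ij}\in[1,n].\tag{6}$$

**Theorem 2.** Let $\Gamma_n$ be the supremum of $\Gamma(\mathbf M)$ over the matrices (6), for all $n$-point designs, bandwidths, and unimodal kernels. Then

$$(2^{-1/2}-o(1))(\log n)^{1/2}\le\Gamma_n\le C(\log n)^{1/2}.$$

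The lower bound is achieved by $\mathbf G_1$, for a sequence of designs and of infinitely differentiable kernels supported on $[-1,1]$. Along this sequence all eigenvalues of $\mathbf M$ lie in $[0,1]$.

The upper bound rests on a lemma that holds for a wider class of matrices. Call an averaging matrix *peaked* if, in each row $i$, the entry $M_{ij}$ is nonincreasing as $j$ moves away from $i$ in either direction. The matrices (6) are peaked. Put $\rho_i=\sum_jM_{ij}^2$, so that $V=\sum\rho_i$.

A *dyadic interval* is a set of integers $\{2^l(k-1)+1,\ldots,2^lk\}$. A *block* $b=(I_b,J_b)$ is an ordered pair of adjacent dyadic intervals of the same length $\ell_b$, such that $J_b$ lies in $\{1,\ldots,n\}$ and $I_b$ meets it. Row indices beyond $n$ are ignored. There are at most $CL$ possible lengths. Given $\delta>0$, let

$$S_b=\{i\in I_b:\ M_{ij}\ge\max(\delta/\ell_b,\ 3\rho_i/4)\ \text{ for all }j\in J_b\},\tag{7}$$

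and call $b$ *heavy* if $|S_b|\ge\delta\ell_b$.

**Lemma 2.** There is an absolute constant $\delta\in(0,1/2)$ such that every peaked averaging matrix satisfies

$$V\le CL^{1/2}v+16N,$$

where $N$ is the number of heavy blocks.

*Proof.* By (3), one may assume that $n$ is large.

1. For a block $b$ of length $\ell$, let $e_b=\ell^{-1/2}1_{J_b}$. Define $u_b(i)=\ell^{1/2}\min_{j\in J_b}M_{ij}$ if $i\in I_b$ and this minimum is at least $3\rho_i/4$. Put $u_b(i)=0$ otherwise, and let $a_b=\|u_b\|$. Then

$$0\le u_b(i)\le\ell^{-1/2},\qquad a_b\le1,\qquad \mathbf Me_b\ge u_b\ \text{ coordinatewise}.$$

The entries of row $i$ that are smaller than $3\rho_i/4$ contribute at most $3\rho_i/4$ to $\rho_i$. Consider any other entry $M_{ij}$ with $j\ne i$. Choose the power of two $\ell$ with $2\ell-1\le|i-j|<4\ell-1$. Let $b$ be the block of length $\ell$ with $i\in I_b$ and with $J_b$ on the side of $j$. No point of $J_b$ lies beyond $j$, so $M_{ij}^2\le u_b(i)^2/\ell$. At most $2\ell$ values of $j$ lead to the same pair $(i,b)$.

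On the diagonal, $\rho_i\le M_{ii}$ gives $T_{ii}\ge M_{ii}$, so $\sum M_{ii}^2\le4v$ by Lemma 1(c). Altogether,

$$V\le16v+8\sum_ba_b^2.\tag{8}$$

2. In this step consider only the blocks with $0<a_b\le L^{-2}$, and let $V_0$ be the sum of their $a_b^2$. Put $\beta=L^{-1/4}$ and

$$z_b=(\beta/a_b)^{1/2}u_b+(a_b/\beta)^{1/2}e_b,\qquad \mathbf X=\sum z_bz_b'.$$

All entries are nonnegative, so $z_b'\mathbf Mz_b\ge u_b'\mathbf Me_b\ge a_b^2$. Hence

$$\operatorname{tr}(\mathbf T\mathbf X)\ge2V_0-V\|\mathbf X\|_{\rm op}.\tag{9}$$

In the positive semidefinite order, $\mathbf X\le2\beta\mathbf U+2\beta^{-1}\mathbf E$, where $\mathbf U=\sum u_bu_b'/a_b$ and $\mathbf E=\sum a_be_be_b'$. Let $\mathbf U_l$, $\mathbf E_l$, and $w_l$ be the contributions of the blocks of length $2^l$ to $\mathbf U$, $\mathbf E$, and $V_0$.

Blocks of the same length and orientation have disjoint $I_b$ and disjoint $J_b$. Thus $\mathbf U_l$ and $\mathbf E_l$ have operator norm at most $2L^{-2}$, and $\|\mathbf U_l\|^2\le2w_l$. Consequently $\|\mathbf U\|^2\le CLV_0$.

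Now let $k\le l$. Each $J_b$ of length $2^l$ contains $J_{b'}$ for at most $2^{l-k+1}$ blocks $b'$ of length $2^k$. Each such $J_{b'}$ lies in $J_b$ for at most two blocks $b$ of length $2^l$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}(\mathbf E_k\mathbf E_l)=2^{k-l}\sum_{J_{b'}\subset J_b}a_{b'}a_b\le2\cdot2^{(k-l)/2}(w_kw_l)^{1/2}.$$

Summing gives $\|\mathbf E\|^2\le CV_0$. Therefore $\|\mathbf X\|\le CL^{1/4}V_0^{1/2}$ and $\|\mathbf X\|_{\rm op}\le CL^{-3/4}$. By (9) and Lemma 1(b),

$$V_0\le CL^{1/2}v+CL^{-3/4}V.\tag{10}$$

3. Let $\tau\le1/2$ be a power of two, and consider the $N_\tau$ blocks with $\tau/2<a_b\le\tau$. Write $B_b=I_b\cup J_b$. Examine these blocks in order of nondecreasing length. Keep $b$ if the sets $B_{b'}$ of the blocks already kept cover at most $\tau^2\ell_b/16$ points of $B_b$. Let $N'$ be the number kept.

Whether or not $b$ is kept,

$$\sum_{b'}\min\{1,\ 32\ell_{b'}/(\tau^2\ell_b)\}\ge1,$$

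where the sum is over the kept $b'$ with $\ell_{b'}\le\ell_b$ and $B_{b'}\cap B_b\ne\emptyset$. A given $b'$ occurs for at most eight blocks $b$ of each length. Summing over $b$ gives $N_\tau\le CN'\log(1/\tau)$.

For each kept block, set the previously covered coordinates of $u_b$ and $e_b$ to zero, obtaining $\tilde u$ and $\tilde e$. Then

$$\|\tilde u\|^2\ge3\tau^2/16,\qquad \|\tilde e\|^2\ge63/64,\qquad \tilde u'\mathbf M\tilde e\ge\|\tilde u\|^2\|\tilde e\|^2.$$

The unit vector $f=2^{-1/2}(\tilde u/\|\tilde u\|+\tilde e/\|\tilde e\|)$ thus satisfies $f'(\mathbf M+\mathbf M')f\ge\tau/3$. These $N'$ vectors have disjoint supports. Lemma 1(b), applied to the projection onto their span, gives

$$N'\tau/3-V\le2(vN')^{1/2}.$$

Hence $N'\tau^2\le6\tau V+36v$, and

$$\sum_{\tau/2<a_b\le\tau}a_b^2\le C(\tau V+v)\log(1/\tau).\tag{11}$$

4. Fix a power of two $\tau_0\le1/2$. Sum (11) over $L^{-2}<\tau\le\tau_0$ and add (10). The coefficient of $v$ is at most $CL^{1/2}+C(\log L)^2$. The coefficient of $V$ is at most $C\tau_0\log(1/\tau_0)+CL^{-3/4}$. For a small absolute $\tau_0$ and all large $n$, this yields

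$$\sum_{a_b\le\tau_0}a_b^2\le CL^{1/2}v+V/16.$$

Take $\delta=\tau_0^2/2$. Because $a_b^2\le\delta^2+|S_b|/\ell_b$, every block with $a_b>\tau_0$ is heavy. The lemma follows from (8) and $a_b\le1$. ∎

*Proof of Theorem 2.* Steps 1–3 prove the upper bound, and steps 4–6 give the construction.

Put $\alpha=L^{1/2}$. By (3) and Lemma 2, the upper bound follows if $N\le C\alpha v$ for large $n$. Call a heavy block *flat* if $S_b$ has a subset of at least $|S_b|/8$ points on which $\max d_i/\min d_i\le e^{2\alpha}$. Call it *steep* otherwise.

1. *There are at most $C\alpha v$ flat blocks.* By (7),

$$\delta^2/\ell_b\le\rho_i\le4/(3\ell_b),\qquad i\in S_b.$$

So each index belongs to at most $C$ of the sets $S_b$. On the subset that makes $b$ flat, $d_i\rho_i$ varies by a factor of at most $Ce^{2\alpha}$. Divide that subset into at most $C\alpha$ cells, on each of which $d_i\rho_i$ varies by a factor of at most $9/8$.

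Let $i$ and $k$ lie in one cell, with $k$ at least as far from $J_b$ as $i$. For $j\in J_b$,

$$K_{ik}\ge K_{kj}\ge\tfrac34d_k\rho_k\ge\tfrac23\max(d_i\rho_i,d_k\rho_k).$$

Thus $M_{ik}+M_{ki}\ge\frac23(\rho_i+\rho_k)$, whereas $(\mathbf M\mathbf M')_{ik}\le\frac12(\rho_i+\rho_k)$. It follows that $T_{ik}\ge\delta^2/(3\ell_b)$.

The normalized indicator $f$ of a cell $Q$ therefore has $f'\mathbf Tf\ge\delta^2|Q|/(3\ell_b)$. The cells of one block contain at least $\delta\ell_b/8$ points in all, so the sum of $(f'\mathbf Tf)^2$ over them is at least $c/\alpha$. Lemma 1(c) proves the claim.

2. *There are at most $C\alpha v$ good components.* A *level* is a number $t=e^{k\alpha}\in(1,n)$ with $k$ an integer. There are at most $\alpha$ levels. A *component* at level $t$ is a maximal interval $W$ of indices on which $d_i\ge t$. Call $W$ *good* if, for some heavy block $b$, it contains $J_b$ and a set $S\subset S_b$ such that

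$$|S|\ge\delta\ell_b/8,\qquad d_i\ge e^\alpha t\quad(i\in S).$$

Components at one level are disjoint. By Lemma 1(c), it suffices to find on each good component a unit vector $f$ with $f'\mathbf Tf\ge c$.

Put $H=2e^{-\alpha}/t$ and $q_i=1_S(i)/d_i\le H/2$. Starting from $\phi=0$, iterate the map that replaces $\phi$ by $\min(H,q+\mathbf M\phi)$ on $W$ and by zero elsewhere. The iterates increase to a fixed point $\phi$. On $W$ it satisfies

$$q+\mathbf Mq\le\phi\le H,\qquad 0\le\phi-\mathbf M\phi\le q.$$

Here the first inequality comes from the second iterate, and the third from $\mathbf M\phi\le H$.

Let $g_i=d_i\phi_i$. Then $g\ge1$ on $S$, and for $j\in J_b$,

$$g_j\ge d_j(\mathbf Mq)_j=\sum_{i\in S}M_{ij}\ge\delta|S|/\ell_b.$$

Therefore

$$\|g\|^2\ge|S|(1+\delta^3/8).\tag{12}$$

By the symmetry of $K$, the $j$th coordinate of $(\mathbf I-\mathbf M')g$ is $d_j(\phi-\mathbf M\phi)_j$. On $W$ it lies between $0$ and $1_S(j)$. Off $W$ it equals $-\nu_j$, where $\nu_j=\sum_{i\in W}K_{ij}\phi_i$.

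For $j\notin W$, let $k$ be the first index outside $W$ in the direction of $j$. Then $d_k<t$, and $K_{ij}\le K_{ik}$ for $i\in W$. So $\nu_j\le Hd_k\le2e^{-\alpha}$. The coordinates of $(\mathbf I-\mathbf M')g$ sum to zero, so $\sum\nu_j\le|S|$. Hence

$$\|(\mathbf I-\mathbf M')g\|^2\le|S|(1+2e^{-\alpha}).\tag{13}$$

For $f=g/\|g\|$ and large $n$, (12) and (13) give $f'\mathbf Tf=1-\|(\mathbf I-\mathbf M')f\|^2\ge c$.

3. *There are at most $C\alpha v$ steep blocks.* Let $Z$ be the set of endpoints of all good components. By step 2, $|Z|\le C\alpha v$.

Let $b$ be steep, which forces $|S_b|>8$. Order $S_b$ by decreasing $d_i$, and cut it into consecutive groups $S^1,\ldots,S^4$, each with at least $|S_b|/8$ points. Within each group, $d_i$ varies by a factor greater than $e^{2\alpha}$. Hence there are levels $t_1>t_2$ with

$$\min_{S^2}d_i<t_1\le e^{-\alpha}\max_{S^2}d_i,\qquad \min_{S^4}d_i<t_2\le e^{-\alpha}\max_{S^4}d_i.$$

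Thus $d_i\ge e^\alpha t_1$ on $S^1$, and $e^\alpha t_2\le d_i<t_1$ on $S^3$.

For $j\in J_b$,

$$d_j\ge\sum_{i\in S^1}d_iM_{ij}\ge\delta^2e^\alpha t_1/8.$$

If $k\in I_b$ lies between $J_b$ and a point $i\in S_b$, then

$$d_k\ge\sum_{j\in J_b}K_{kj}\ge\sum_{j\in J_b}K_{ij}\ge\delta d_i.$$

For large $n$, then, one component at level $t_1$ contains $J_b\cup S^1$, and one component at level $t_2$ contains $J_b\cup S^1\cup S^3$. Both are good. The first misses all of $S^3$, and the second misses a point of $S^4$. Each therefore has an endpoint in $I_b$, and these endpoints are at least $|S^3|\ge\delta\ell_b/8$ apart.

It follows that the smallest dyadic interval containing $Z\cap I_b$ has length at least $\delta\ell_b/8$, and both of its halves meet $Z$. At most $|Z|$ dyadic intervals have both halves meeting $Z$, because they are the branch points of a binary tree with $|Z|$ leaves. By the bound on length, each arises from at most $C$ blocks. This proves the claim and the upper bound.

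4. *The construction.* The aim is to imitate (4) with a symmetric kernel and a single bandwidth. For large $n$, put

$$m=\lceil n\exp\{-(2L)^{1/2}\}\rceil,\qquad p=(L/8)^{1/2}-1,\qquad \kappa_j=\min\{1,(m/j)^p\}.$$

Let $r=\log(n/m)$. Then $r\le(2L)^{1/2}$, $r\sim(2L)^{1/2}$, and $r/p\to4$.

Take $x_i=3^{i-n-1}$ and $h=1$. For $i<j$, the distance $x_j-x_i$ lies in $[2x_j/3,x_j]$, and these intervals are disjoint. So there is an infinitely differentiable unimodal kernel, supported on $[-1,1]$, that equals 1 near zero and equals $\kappa_j$ on the $j$th interval. For this kernel,

$$K_{ii}=1,\qquad K_{ij}=\kappa_{\max(i,j)}\quad(i\ne j).$$

Let $K^\circ_{ij}=\kappa_{\max(i,j)}$ for all $i$ and $j$, and define $d_i^\circ$, $\mathbf M^\circ$, and $\mathbf T^\circ$ from it as before. With $\kappa_{n+1}=0$, the matrix $(K^\circ_{ij})$ equals $\sum_k(\kappa_k-\kappa_{k+1})1_{[1,k]}1_{[1,k]}'$. Hence both it and $(K_{ij})$ are positive semidefinite, and the eigenvalues of $\mathbf M$ lie in $[0,1]$.

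With $\bar\imath=\max(i,m)$,

$$d_i^\circ=\bar\imath\kappa_i+\sum_{k>\bar\imath}\kappa_k,\qquad \sum_{k>\bar\imath}\kappa_k\le\frac{\bar\imath\kappa_i}{p-1}.\tag{14}$$

Therefore

$$\operatorname{var}(\mathbf M^\circ)\ge\sum_{i>m}\frac{i\kappa_i^2}{(d_i^\circ)^2}\ge(1-o(1))(2L)^{1/2}.\tag{15}$$

5. *The variance after symmetrization.* For $i\le j$,

$$\sum_kK^\circ_{ik}K^\circ_{jk}=\kappa_jd_i^\circ-\sum_{k>j}\kappa_k(\kappa_j-\kappa_k).$$

The terms of the last sum vanish for $k\le m$. Using (14),

$$0\le T^\circ_{ij}=\frac{\kappa_jd_j^\circ+\sum_{k>j}\kappa_k(\kappa_j-\kappa_k)}{d_i^\circ d_j^\circ}\le\frac{p}{p-1}\cdot\frac1{\bar\imath}\left(\frac{\bar\imath}{\bar\jmath}\right)^p.\tag{16}$$

Partition $\mathbf T^\circ$ after index $m$. By (16), its parts behave as follows.

- The upper left part is constant, so it has rank 1. Its squared norm is at most $1+o(1)$.
- The two off-diagonal parts have squared norm $O(1/p)$.
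- The lower right part has row sums $O(1/p+1/m)$, so its operator norm is $o(1)$. Its squared norm is at most

$$(1+o(1))\sum_{i>m}\frac1{i^2}\left(1+\frac{2i}{2p-1}\right)=\frac rp+o(1)=4+o(1).$$

Thus $\|\mathbf T^\circ\|^2\le5+o(1)$, and $\mathbf T^\circ$ is within $o(1)$ of a rank 1 matrix in operator norm. One eigenvalue equals 1, because $\mathbf I-\mathbf M^\circ$ is singular. The other eigenvalues $t$ are therefore uniformly $o(1)$, and their squares sum to at most $4+o(1)$. For these, $1-(1-t)^{1/2}=(1+o(1))t/2$. So the matrix (1) formed from $\mathbf M^\circ$ has variance at most $2+o(1)$.

6. *Restoring the diagonal.* Row $i$ of $\mathbf M$ is a mixture of row $i$ of $\mathbf M^\circ$ and the $i$th unit vector, with weight $(1-\kappa_i)/d_i$ on the latter. This weight is zero for $i\le m$, and otherwise is at most $1/(i\kappa_i)\le e^{pr}/i$. Hence

$$\|\mathbf M-\mathbf M^\circ\|^2\le2e^{2pr}/m\le2\exp\{-(2L)^{1/2}\}\to0.$$

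By (15) and Lemma 1(d), $\operatorname{var}(\mathbf M)\ge(1-o(1))(2L)^{1/2}$ and $\operatorname{var}(\mathbf G_1)\le2+o(1)$. This proves the lower bound. ∎

Suppose next that row $i$ of (6) uses its own bandwidth $h_i$, which may depend on the design but not on $Y$. Nearest-neighbor bandwidths are an example. The matrix remains peaked, but the symmetry of $K_{ij}$ is lost, and the order changes.

**Theorem 3.** Every peaked averaging matrix satisfies $\Gamma(\mathbf M)\le C\log n$. There are designs and variable bandwidths for which the rectangular kernel gives $\Gamma(\mathbf M)\ge(1-o(1))\log n$.

*Proof.*

1. With $x_i=3^i$ and $h_i=x_{\max(i,m)}$, the rectangular kernel on $[-1,1]$ produces (4). The second assertion follows from (5) with $m=\lceil L\rceil$.

2. Let $b$ be a heavy block, and write $S=S_b$, $\ell=\ell_b$, and $\eta=\delta^4/16$. For $3/4\le z<1$, the map

$$g\mapsto(1_S-\eta1+z\mathbf M'g)_+$$

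is monotone and is a contraction in the $\ell^1$ norm. Its iterates from zero increase to a fixed point $g$. Put

$$\nu=1_S+z\mathbf M'g-g=\min(\eta,\ 1_S+z\mathbf M'g).$$

Then $0\le\nu\le\eta$ and $\sum\nu_j\le|S|$. Also, $\nu=\eta$ on the support of $g$, which contains $S$. So this support has at most $\ell/\eta$ points, and

$$\|(\mathbf I-z\mathbf M')g\|^2=\|1_S-\nu\|^2\le|S|(1-\eta).$$

On the other hand, $g\ge1-\eta$ on $S$, and $g\ge z(1-\eta)\delta^2-\eta\ge\delta^2/2$ on $J_b$. Thus $\|g\|^2\ge|S|(1+\delta^4/8)$.

3. The union of $B_b=I_b\cup J_b$ with the support of any iterate is an interval. Indeed, suppose this holds for one iterate $\tilde g$. Because $\mathbf M$ is peaked, $(\mathbf M'\tilde g)_j$ is nonincreasing as $j$ moves away from that interval on either side. The next iterate can therefore only extend the interval, without leaving gaps.

Hence $g$ is supported on the interval $B_b^*$ of integers within distance $\ell/\eta$ of $B_b$. Let $z\uparrow1$ and take a limit point $f$ of $g/\|g\|$. It is a unit vector supported on $B_b^*$, and

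$$f'\mathbf Tf\ge1-(1+\delta^4/8)^{-1}.$$

4. By Lemma 1(c), any pairwise disjoint family of the intervals $B_b^*$ has at most $Cv$ members. Choose the smallest right endpoint, discard the intervals containing it, and repeat. This produces at most $Cv$ integers that together meet every $B_b^*$. One integer lies in $B_b^*$ for at most $C$ blocks of each length. Therefore $N\le CLv$, and Lemma 2 completes the proof. ∎

*Remark 2.* The iteration in step 2 is a discounted form of the divisible sandpile, or filling scheme; see Levine and Peres (2009). The dyadic decomposition and the covering arguments are standard devices of harmonic analysis.

## 4. ASYMPTOTIC COMPARISONS FOR EQUALLY SPACED DESIGNS

For a fixed kernel and equally spaced points, the limiting gain in variance comes only from negative eigenvalues. Zhao (1999) computed it for two kernels. The next theorem maximizes it over unimodal kernels. Put

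$$\Psi(r)=\int_0^\infty(\sin\omega)_-(\sin r\omega)_-\,\omega^{-2}\,d\omega.$$

In terms of the sine integral,

$$\Psi(1)=\sum_{k\ge1}[\operatorname{Si}(4k\pi)-\operatorname{Si}((4k-2)\pi)]\approx.1045.$$

**Theorem 4.** Let $K$ be a fixed unimodal kernel supported on $[-1,1]$, with $\int K=1$, and let $\lambda(\omega)=\int K(u)\cos(\omega u)\,du$. Let $\mathbf M$ be given by (6), with the $x_i$ equally spaced on $[-1,1]$. If $h\to0$ and $nh\to\infty$, then

$$1-\frac1{\Gamma(\mathbf M)}\to\frac{\int\lambda_-^2}{\int\lambda^2}\le\frac2\pi\Psi(1)\approx.067.$$

Equality holds if and only if $K$ is almost everywhere a rectangular kernel.

*Proof.*

1. Let $q=h(n-1)/2$. Let $\mathbf M^\circ$ be the symmetric circulant averaging matrix with weights $w_k\propto K(k/q)$, $|k|\le q$. It differs from $\mathbf M$ in $O(q)$ rows, each of squared length $O(1/q)$. Thus $\|\mathbf M-\mathbf M^\circ\|=O(1)$, while $\|\mathbf M^\circ\|^2\sim(n/q)\int K^2\to\infty$. By Lemma 1(d), one may replace $\mathbf M$ by $\mathbf M^\circ$.

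The eigenvalues of $\mathbf M^\circ$ are $\lambda_n(2\pi jq/n)$ for $-n/2<j\le n/2$, where $\lambda_n(\omega)=\sum w_k\cos(\omega k/q)$. For this matrix, $v$ is the sum of squares of the positive eigenvalues. Because $\lambda_n\to\lambda$ uniformly on compact sets,

$$\liminf\frac{2\pi q}{n}\sum_j[\lambda_n(2\pi jq/n)]_\pm^2\ge\int\lambda_\pm^2.$$

The total of the two normalized sums tends to $2\pi\int K^2=\int\lambda^2$. Both therefore converge, which proves the limit.

2. Use Khinchine's representation of $K$ as a mixture of rectangles: $K(u)=\mu([|u|,1])$ almost everywhere, for a finite measure $\mu$ on $(0,1]$. Then $\lambda(\omega)=(2/\omega)\int\sin(\omega t)\,d\mu(t)$. The negative part of an integral is at most the integral of the negative part. So

$$\int_0^\infty\lambda^2=2\pi\iint(s\wedge t)\,d\mu(s)\,d\mu(t),$$

$$\int_0^\infty\lambda_-^2\le4\iint(s\wedge t)\,\Psi\!\left(\frac{s\vee t}{s\wedge t}\right)d\mu(s)\,d\mu(t),$$

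with equality when $\mu$ is a point mass. It remains to show that $\Psi(r)<\Psi(1)$ for all $r>1$.

3. Suppose that $r\ge3/2$, and let $\varphi(\omega)=(\sin\omega)_-/\omega^2$. The first two arches of $\varphi$ have integrals below $.097$ and $.017$, and maxima below $.05$ and $.009$. For the later arches, use $\sum_{k\ge3}[(2k-1)\pi]^{-2}<.0125$. It follows that $\int\varphi<.14$ and that $\varphi$ has total variation below $.15$.

The function $(\sin\omega)_--1/\pi$ has a periodic primitive whose range has length

$$2(1-\pi^{-2})^{1/2}-1+(2/\pi)\arcsin(1/\pi)<1.12.$$

Center this primitive and integrate by parts to obtain

$$\Psi(r)\le\frac{.14}{\pi}+\frac{(.56)(.15)}{r}<.101<\Psi(1).$$

4. Suppose that $0<\epsilon=r-1\le1/2$. In this step use the inner product $\langle f,g\rangle=\int_0^\infty fg\,\omega^{-2}d\omega$ and its norm. Put

$$A=\sin r\omega-\sin\omega,\qquad B=|\sin r\omega|-|\sin\omega|.$$

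Then

$$\|A\|^2=\pi\epsilon/2,\qquad \tfrac14\|B-A\|^2=(r+1)\Psi(1)-2\Psi(r).\tag{17}$$

With $Q(r)=\langle|\sin\omega|,\sin r\omega\rangle$,

$$\Phi(r):=\langle A,B\rangle=(r+1)Q(1)-Q(r)-rQ(1/r).$$

To compute $Q$, use the expansion

$$|\sin\omega|=\frac4\pi\sum_{k\ge1}\frac{1-\cos2k\omega}{4k^2-1}$$

and the formula

$$\langle1-\cos2k\omega,\ \sin r\omega\rangle=\tfrac12[\Lambda(r+2k)+\Lambda(r-2k)-2\Lambda(r)],$$

where $\Lambda(a)=a\log|a|$. The resulting series and its first two derivatives converge locally uniformly on $(0,2)$. There,

$$-Q''(r)=\frac{16}{\pi r}\sum_{k\ge1}\frac{k^2}{(4k^2-1)(4k^2-r^2)}.$$

Now $\sum k^2/(4k^2-1)^2=\pi^2/64$, and $4k^2-r^2\ge\frac7{12}(4k^2-1)$ for $1\le r\le3/2$. On this range,

$$\Phi''(r)=-Q''(r)-r^{-3}Q''(1/r)\le\left(\frac{12}7+1\right)\frac\pi4<\frac{3\pi}4.$$

Since $\Phi(1)=\Phi'(1)=0$, it follows that $\langle A,B\rangle\le3\pi\epsilon^2/8\le\frac38\|A\|^2$. The Cauchy–Schwarz inequality gives $\|B-A\|\ge\frac58\|A\|$. Hence

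$$\tfrac14\|B-A\|^2\ge25\pi\epsilon/512>.15\epsilon>\epsilon\Psi(1).$$

By (17), $\Psi(r)<\Psi(1)$. ∎

## 5. EXAMPLES FOR MODERATE *n*

*Example 1.* Take $x_i=3^i$, the rectangular kernel, and the variable bandwidth $h_i=x_i$. This is (4) with $m=1$, so

$$V=\sum_{i\le n}\frac1i,\qquad v=\operatorname{var}(\mathbf G_1)=\sum_{i\le n}\big[1-(1-1/i)^{1/2}\big]^2.$$

The table evaluates these sums at three sample sizes that appear in Zhao's examples.

| $n$ | $\operatorname{var}(\mathbf M)$ | $\operatorname{var}(\mathbf G_1)$ | Gain in variance |
|---|---|---|---|
| 25 | 3.816 | 1.186 | 68.9% |
| 50 | 4.499 | 1.191 | 73.5% |
| 274 | 6.192 | 1.195 | 80.7% |

The squared bias is unchanged for every regression function. By Lemma 1, no dominating linear estimator has smaller variance.

*Example 2.* The assumption that $\mathbf M$ is peaked cannot be dropped from Theorem 3. Consider the Gasser–Müller estimator with a symmetric density as kernel, cut points midway between design points, and outer cut points $\pm\infty$. Fix $h$ and let $n$ distinct design points shrink to a single point. Every row of $\mathbf M$ tends to $(1/2,0,\ldots,0,1/2)$, so $V\to n/2$.

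The limiting matrix has rank 1. Thus $\mathbf I-\mathbf M$ is the identity on a hyperplane and has only one singular value below 1, namely zero. So $v\to1$ and $\Gamma(\mathbf M)\to n/2$, a gain of 96% at $n=50$. Together with (3), this shows that the largest improvement factor for this estimator has exact order $n$.

*Discussion.* The extremal designs are very uneven, and they describe the limits of the method rather than its typical performance. The leading constants in Theorems 2 and 3 are not determined. Nor have I determined the supremum of $\Gamma$ over designs for one fixed kernel in (6), or its order for the locally weighted linear estimator, whose weights may be negative.
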